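# Reward-Conditioned Generation: Minimax Distribution Estimation and the Limits of Pseudo-Labeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reward-directed diffusion fits a reward on $n_2$ noisy labels, pseudo-labels $n_1$ unlabeled points, and generates conditionally on a target value. Yuan et al. (2023) show that its labels enter the regret through the regression rate $n_2^{-\alpha/(2\alpha+d)}$. We ask whether the distribution of the data given their true reward can be learned at that rate. For an $\alpha$-smooth reward and a $\beta$-smooth density in latent dimension $d\ge2$, we prove that the minimax Wasserstein error is, up to logarithms,
$$n_2^{-\frac{\alpha\min\{1,\,\alpha-1,\,\beta\}}{2\alpha+d}}+n_2^{-\frac{\alpha-1}{2\alpha+1}}+n_1^{-\frac{\beta+1}{2\beta+d}}+n_1^{-\frac{\beta}{2\beta+1}}$$
for all $\alpha>1$ and $\beta>0$. Even with unlimited unlabeled data, the regression exponent is attainable only when $\alpha\ge2$, $\beta\ge1$ and $\alpha(d-3)\ge d$. Pseudo-labeling attains the minimax rate once the reward model is required to have correct average slopes across its level sets. In contrast, a rate-optimal least-squares reward model can miss it by a polynomial factor, however its pseudo-labels are noised or recalibrated.

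## 1 Introduction

A conditional generator should return varied, realistic instances with a prescribed property. When the property is a reward $f$ that is expensive to measure, a common recipe is to learn $\hat f$ from a few labels and train the generator on data annotated by $\hat f$.

Yuan, Huang, Ni, Chen and Wang [1] gave a statistical theory of this recipe. For Hölder rewards, they bound the shortfall of the generated mean reward by a distribution-shift factor times $n_2^{-\alpha/(2\alpha+d)}+n_1^{-2/(3(d+6))}$, plus an off-support penalty. They also bound the distance from the generated population to the data distribution conditioned on the *pseudo-label*. That reference distribution depends on the fitted model. A natural strengthening would replace it by the distribution conditioned on the reward itself.

This distribution lives on the surface $\{f=a\}$ and has density proportional to $p/\|\nabla f\|$ there, where $p$ is the data density. Regression locates the surface. The generator must also allocate mass along it correctly. This leads to two questions.

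*How many labels does the reward-conditioned distribution require? Does an optimal reward regressor make an optimal pseudo-labeler?*

**Our Approach.** We keep the semi-supervised subspace model of [1] and measure error in the Wasserstein distance $W_1$. We restrict attention to targets that the data cover well, so none of our lower bounds comes from extrapolation.

The main construction places a fine, *known* ripple in the reward or the density. It then shifts small patches of the level set so that they all lie on crests, or all lie in troughs. The two cases have different conditional distributions, but the labels cannot distinguish them.

**Contributions.**

1). We prove a lower bound for all generators (Theorem 1). For $1<\alpha<2$ it contains the term $n_2^{-\alpha(\alpha-1)/(2\alpha+d)}$, a fractional power of the regression error.

2). We construct a reward model whose pseudo-labels match this bound up to logarithms, for all targets in an interval simultaneously (Theorem 2).

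3). We exhibit a least-squares reward model with the optimal regression rate for which pseudo-labeling has error at least of order $n_2^{-(\alpha-1)/(2\alpha+d)}$ (Theorem 3).

We know of no earlier minimax rate for conditioning on a nonparametric reward that is observed only with noise.

## 2 Related Work

**Reward-Directed Generation.** Li et al. [2] extend [1] to preference labels, again comparing against the pseudo-labeled conditional. Akhyar et al. [3] train generators for conditional distributions on level sets of a given map.

**Theory of Conditional Generation.** Minimax theory for an observed conditioning variable is developed in [4–7], and semi-supervised methods are analyzed in [8, 9]. The closest result is that of Tang and Yang [6], who allow the support to be a manifold varying with the condition. Our two $n_1$-terms coincide with terms in their rate. Here the conditioning variable $f(z)$ is never observed, and the $n_2$-terms measure the resulting cost.

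**Connection to Level-Set Functionals.** Qiao [10] and Chen and Gao [11] obtain the rate $n^{-\alpha/(2\alpha+1)}$ for scalar integrals over unknown level sets or superlevel sets, under smoothness requirements that grow with $d$. Mammen et al. [12] analyze regression on an estimated covariate. Our target contains the unknown weight $1/\|\nabla f\|$, and we estimate the whole measure at every smoothness $\alpha>1$.

We borrow several techniques. Moment-matched priors for nonsmooth functionals come from Lepski, Nemirovski and Spokoiny [13], and matching moments by binomial parity is classical. The upper bound uses first-order correction of a pilot estimate, as in [14], and the dyadic bound for $W_1$, as in [15]. Testing a predictor's residuals near its own level sets is close in spirit to multicalibration [16].

## 3 Reward-Conditioned Generation via Audited Pseudo-Labels

**Notation:** $B_r$ is the closed ball of radius $r$ about the origin, and $\|\cdot\|_{B_r}$ is the supremum norm on it. With $k=\lceil\gamma\rceil-1$, the Hölder norm $\|\cdot\|_{C^\gamma}$ is the maximum of the supremum operator norms of the derivatives of order at most $k$ and the $(\gamma-k)$-Hölder constant of the $k$-th derivative. Constants $c,C$ and $O(\cdot)$ depend only on the fixed parameters $d,\alpha,\beta,\sigma,L,I$ below. Throughout, $n_1\ge n_2\ge C$.

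### 3.1 Problem Setup

Fix $d\ge2$, $\alpha>1$, $\beta>0$, $\sigma>0$, $L\ge1$ and a compact interval $I$ of targets. Data have the form $x=Az$, where $A\in\mathbb R^{D\times d}$ is unknown with orthonormal columns and $z$ has density $p$. We observe $n_1$ unlabeled points and $n_2$ pairs $(x,y)$, all independent, with
$$y=f(z)+\xi,\qquad \xi\sim\mathsf N(0,\sigma^2)\ \text{ independent of } z.$$

**Assumption 1.** The density lies in the class $\mathcal P$ defined by $\|p\|_{C^\beta}\le L$, $\int\|z\|p(z)\,dz\le L$, and $p\ge1/L$ on $B_3$.

**Assumption 2.** The reward lies in the class $\mathcal F$ defined by $\|f\|_{C^\alpha}\le L$, $I\subset f(\mathbb R^d)$, and
$$\operatorname{dist}(f(z),I)\le 1/L\quad\Longrightarrow\quad z\in B_1\ \text{ and }\ \|\nabla f(z)\|\ge1/L .$$

The unlabeled points span the columns of $A$ almost surely, and both classes are invariant under orthogonal maps. Projection onto the subspace does not increase $W_1$. We therefore work in latent coordinates, and $D$ plays no further role.

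For $a\in I$, define
$$\mu_a^{f,p}(\varphi)=\int_{\{f=a\}}\frac{\varphi\,p}{\|\nabla f\|}\,d\mathcal H^{d-1},\qquad P_a^{f,p}=\frac{\mu_a^{f,p}}{\mu_a^{f,p}(1)},$$
where $\mathcal H^{d-1}$ is surface measure. By the coarea formula, $P_a^{f,p}$ is the law of $z$ given $f(z)=a$.

The algorithm of [1] adds Gaussian noise of small variance $\nu^2$ to its pseudo-labels. With a perfect reward model, its target approaches $P_a^{f,p}$. Write
$$s=\min\{1,\alpha-1,\beta\}.$$

**Proposition 1 (Vanishing Pseudo-Label Noise).** Let $a$ be interior to $I$ and let $\xi'\sim\mathsf N(0,\nu^2)$ be independent of $z$. For small $\nu$, the law of $z$ given $f(z)+\xi'=a$ is within $C_a\nu^s$ of $P_a^{f,p}$ in $W_1$.

### 3.2 Meta Algorithm

Set
$$\epsilon_1=\Big(\frac{\log n_1}{n_1}\Big)^{\frac1{2\beta+d}},\quad \epsilon_2=\Big(\frac{\log n_2}{n_2}\Big)^{\frac1{2\alpha+d}},\quad \tau=\epsilon_1^\beta,\quad \rho=\epsilon_2^\alpha,\quad \eta=\epsilon_2^{\alpha-1}.$$

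> **Algorithm 1: Audited Pseudo-Labeling**
>
> 1. **Input:** the two datasets, each split into halves, and a large constant $C_1$.
> 2. **Pilot learning:** from the first halves, compute $g\in\mathcal F$ and $\tilde p\in\mathcal P$ as in Lemma 2.
> 3. **Auditing:** from the second halves, compute the statistics (2) below.
> 4. **Selection:** choose $\hat f\in\mathcal F$ and $\hat p\in\mathcal P$ satisfying $\|\hat f-g\|_{B_2}\le C_1\rho$, $\|\hat p-\tilde p\|_{B_2}\le C_1\tau$, and all tests (3). If there is no such pair, keep the pilots.
> 5. **Return:** the pseudo-labeler $\hat f$ and the distributions $P_a^{\hat f,\hat p}$, $a\in I$.

### 3.3 Auditing Along Level Sets

**Charts.** Let $\ell=L\sqrt d$, $\kappa=1/(4\ell)$ and $R=5\ell r/\kappa$, for a small constant $r\le1/(2\ell L)$. Given $g\in\mathcal F$ and $b\in I$, call $m\in r\mathbb Z^d$ *active* if $|g(m)-b|\le2\ell r$.

An active point lies in $B_1$, and at that point $g$ has derivative at least $4\kappa$ in some signed coordinate direction. Use coordinates $(t,u)$ centered at $m$, with $t$ along this direction, and put $U=[-r,r]^{d-1}$. Choose $r$ so small that the box $[-2R,2R]\times U$ lies in $B_{3/2}$ and gradients of functions in $\mathcal F$ vary by at most $\kappa$ on it.

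Then $\partial_tg\ge3\kappa$ on the box, and $|g(0,u)-b|\le3\ell r$ on $U$. Hence $\{g=b\}$ meets the box in a $C$-Lipschitz graph $t=T(u)\in(-R,R)$. Put $\gamma(u)=\partial_tg(T(u),u)$. For candidates $q\in\mathcal P$ and $f\in\mathcal F$, define
$$F_q(u)=\frac{q(T(u),u)}{\gamma(u)},\qquad G_f(u)=\frac{[\tilde p\,\partial_t(f-g)](T(u),u)}{\gamma(u)^2}.\tag{1}$$
The difference $F_q-G_f$ is the first-order approximation to the mass $q/\partial_tf$ above $u$.

**Tests.** Fix smooth kernels $K_0,K_1$ supported in $[-1,1]$, with $\int v^kK_e(v)\,dv=\mathbf 1\{k=e\}$ for $0\le k\le\lceil\alpha\vee\beta\rceil$. Let $\mathcal Q_j$ be the partition of $U$ into $2^{j(d-1)}$ equal cubes. Set
$$h_{1,j}=\Big(\frac{2^{j(d-1)}\log n_1}{n_1}\Big)^{\frac1{2\beta+1}},\qquad h_{2,j}=\rho\vee\Big(\frac{2^{j(d-1)}\log n_2}{n_2}\Big)^{\frac1{2\alpha+1}}.$$
We use $h_{i,j}$ for $0\le j\le J_i=\lfloor\log_2(1/\epsilon_i)\rfloor$, so that $h_{i,j}\le\epsilon_i\le R$. For $Q\in\mathcal Q_j$, average over the second halves of the data:
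$$\hat F_Q=\hat{\mathbb E}_{\rm unl}\Big[\frac{\mathbf 1\{u\in Q\}}{|Q|\gamma(u)h_{1,j}}K_0\Big(\frac{t-T(u)}{h_{1,j}}\Big)\Big],$$
$$\hat G_Q=\hat{\mathbb E}_{\rm lab}\Big[\frac{\mathbf 1\{u\in Q\}\,(y-g(z))}{|Q|\gamma(u)^2h_{2,j}^2}K_1\Big(\frac{t-T(u)}{h_{2,j}}\Big)\Big].\tag{2}$$
Writing $\operatorname{av}_Q$ for the Lebesgue average over $Q$, the tests are
$$|\operatorname{av}_QF_{\hat p}-\hat F_Q|\le C_1h_{1,j}^\beta,\qquad |\operatorname{av}_QG_{\hat f}-\hat G_Q|\le C_1\big(h_{2,j}^{\alpha-1}+\rho^s+\eta\tau\big).\tag{3}$$
They are imposed for every $b$ in a $\rho$-net of $I$ of size $O(1/\rho)$, every active point, and every such $j$ and $Q$. Wider patches contain more labels, so their slopes are measured across thinner slabs.

## 4 Main Theory

Define
$$\mathcal R_{\rm lab}(n)=n^{-\frac{\alpha s}{2\alpha+d}}+n^{-\frac{\alpha-1}{2\alpha+1}},\qquad \mathcal R_{\rm unl}(n)=n^{-\frac{\beta+1}{2\beta+d}}+n^{-\frac\beta{2\beta+1}}.$$

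### 4.1 Conditioning Can Cost More than Regression

**Theorem 1 (Lower Bound for All Generators).** Let $L\ge L_0(d,\alpha,\beta,I)$. For every $a\in I$,
$$\inf_{\hat P}\ \sup_{f\in\mathcal F,\ p\in\mathcal P}\mathbb E\,W_1(\hat P,P_a^{f,p})\ \ge\ c\Big(\frac{\mathcal R_{\rm lab}(n_2)}{\log n_2}+\mathcal R_{\rm unl}(n_1)\Big),$$
where the infimum is over all data-dependent distributions. The first term remains if $p$ and $A$ are revealed to the learner.

### 4.2 Audited Pseudo-Labeling Is Minimax Optimal

**Theorem 2 (Matching Upper Bound).** Under Assumptions 1 and 2, with probability at least $1-C/n_2$, Algorithm 1 satisfies
$$\sup_{a\in I}\ \max_{q\in\{p,\hat p\}}W_1\big(P_a^{\hat f,q},P_a^{f,p}\big)\le C\Big(\mathcal R_{\rm lab}(n_2)\log^{3/2}n_2+\mathcal R_{\rm unl}(n_1)\log^{3/2}n_1\Big).$$
The bound also holds in expectation.

**Implications and Discussions:**

1). The case $q=\hat p$ matches Theorem 1. The case $q=p$ concerns the population that a perfectly trained conditional diffusion would sample from the noiseless pseudo-labels $\hat f$. Any training error adds to this bound by the triangle inequality.

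2). With $\beta\ge1$ and unlimited unlabeled data, there are three regimes.

| Regime | Minimax error, up to logarithms | Limiting factor |
|---|---|---|
| $\alpha<2$ and $d\ge2\alpha^2-\alpha$ | $n_2^{-\alpha(\alpha-1)/(2\alpha+d)}$ | slope at an uncertain location |
| $\alpha\ge2$ and $\alpha(d-3)\ge d$ | $n_2^{-\alpha/(2\alpha+d)}$ | location of the level set |
| all other cases | $n_2^{-(\alpha-1)/(2\alpha+1)}$ | average slope across the level set |

If $\beta<1$, the regression exponent is never attained, even when $p$ is known.

3). The loss controls both criteria of [1]. The generated samples have mean distance at most $W_1$ from the subspace, and their on-support reward has mean absolute error at most $LW_1$. The converse fails, since a generator can hit the target reward with the wrong distribution. Theorem 1 is therefore consistent with the regret bound of [1]. It determines when that bound's label exponent can extend to a distributional guarantee.

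4). The ripple construction already applies to one scalar, $\mu_a^{f,p}(1)$, which is the density of the reward at $a$. For every $\alpha>1$, this scalar has minimax error at least $n_2^{-\alpha(\alpha-1)/(2\alpha+d)}$ up to logarithms. At fixed smoothness, integrating over the surface thus cannot remove the dependence on $d$.

Both theorems are proved in Appendix C.

## 5 Limits of Least-Squares Pseudo-Labeling

The analysis of [1] controls the reward model's error through its mean squared risk. We show that optimality in this risk is insufficient for distribution estimation.

For a weight function $v\ge0$, let $\Pi_v^{\hat f}$ have density proportional to $v(\hat f(z))p(z)$, whenever this is normalizable. This family includes conditioning on pseudo-labels with any Gaussian noise level and any recalibrated target. It also includes exponential tilting and best-of-$N$ selection. Noiseless conditioning is a limiting case.

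**Theorem 3 (Optimal Regression with Suboptimal Generation).** Let $L\ge L_0$ and $a\in I$. There are $p\in\mathcal P$ and finite classes $\mathcal G_{n_2}\subset\mathcal F$ whose least-squares estimator $\hat f$ has the following properties, each with probability at least $1-\exp(-n_2^{d/(2\alpha+d)})$.

(i) For every true reward $f\in\mathcal F$, $\ \|\hat f-f\|_{L^2(p)}\le Cn_2^{-\alpha/(2\alpha+d)}$.

(ii) For some true reward $f\in\mathcal F$, $\ \inf_vW_1(\Pi_v^{\hat f},P_a^{f,p})\ge c\,n_2^{-(\alpha-1)/(2\alpha+d)}$.

The rate in (ii) is polynomially slower than $\mathcal R_{\rm lab}$ whenever $\beta>1-1/\alpha$. For example, take $\alpha=3/2$, $\beta\ge1$ and $d\ge3$, and suppose regression needs $n$ labels for a given accuracy. Up to logarithms, generation to the same accuracy needs $n^2$ labels, while this least-squares pseudo-labeler needs at least $n^3$.

The theorem concerns the class constructed in Appendix D. It makes no claim about the particular ReLU class of [1].

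## 6 Conclusion

We have determined the minimax exponents for semi-supervised estimation of a reward-conditioned distribution at regular, well-covered targets. The label cost can exceed that of reward regression, and pseudo-labeling attains it when the reward model's slopes are audited.

A logarithmic gap remains. Algorithm 1 uses the model parameters and solves a feasibility problem over Hölder classes. We do not analyze its running time or the training of a score network. Conditioning on a label with fixed noise variance is a different target, which our bounds do not cover.

---

**Index of Appendices.**

- §A Preliminaries
- §B Omitted Proofs in Section 3
- §C Omitted Proofs in Section 4
- §D Omitted Proof in Section 5

## A Preliminaries

We use four standard results.

**Le Cam's method** [17, Ch. 2]. Suppose two priors give data distributions within total variation $1/2$, and every target under one prior is at distance at least $\Delta$ from every target under the other. Then the minimax risk is at least $\Delta/8$.

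**Fano's method** [17, Theorem 2.5 and Lemma 2.9]. Index instances by $\omega\in\{0,1\}^M$, with $M\ge8$. Suppose targets are $\Delta$-separated whenever their indices differ in at least $M/8$ places. If each data distribution has KL divergence at most $c_*M$ from that of $\omega=0$, for a small absolute constant $c_*$, then the minimax risk is at least $c\Delta$.

**Bernstein's inequality** [18, Theorem 2.10]. Suppose $\mathbb E|X|^k\le k!B^k\pi_0$ for all integers $k\ge2$. The mean of $n$ independent copies is within $CB(\sqrt{\pi_0x/n}+x/n)$ of $\mathbb EX$ with probability at least $1-2e^{-x}$.

**Metric entropy** [19]. A $C^\alpha$ ball on a bounded cube in $\mathbb R^d$ has supremum-norm $\varepsilon$-entropy $O(\varepsilon^{-d/\alpha})$.

## B Omitted Proofs in Section 3

Let $\Phi$ be the set of 1-Lipschitz functions with $|\varphi(0)|\le1$. In the next lemma, $\rho$ and $\tau$ are arbitrary tolerances and $\eta=\rho^{1-1/\alpha}$.

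**Lemma 1 (Expansion Around a Pilot).** Let $f,g\in\mathcal F$, $q,\tilde p\in\mathcal P$ and $a,b\in I$ satisfy
$$\|f-g\|_{B_2}+|a-b|\le\rho\le c,\qquad\|q-\tilde p\|_{B_2}\le\tau.$$
Put $\chi_m(z)=\prod_i(1-|z_i-m_i|/r)_+$. Then $\|\nabla(f-g)\|_{B_{3/2}}\le C\eta$, and uniformly over $\varphi\in\Phi$,
$$\mu_a^{f,q}(\varphi)=\sum_{m\text{ active}}\int_U(\varphi\chi_m)(T(u),u)\,[F_q(u)-G_f(u)]\,du+O(\rho^s+\eta\tau),\tag{4}$$
where the charts are those of $(g,b)$. Moreover, $c\le\mu_a^{f,q}(1)\le C$.

*Proof.* Restrict $f-g$ to a segment of length $\rho^{1/\alpha}$ starting in $B_{3/2}$. Its Taylor polynomial of degree $\lceil\alpha\rceil-1$ is bounded by $C\rho$ on that segment. By equivalence of norms on polynomials, its linear coefficient is at most $C\rho^{1-1/\alpha}$. This proves the gradient bound. In particular, $\partial_tf\ge\kappa$ on every chart box.

The functions $\chi_m$ sum to one. If the support of $\chi_m$ meets $\{f=a\}$, then $|g(m)-b|\le\ell r+\rho$, so $m$ is active. There are $O(1)$ active points.

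In an active chart, $|f(0,u)-a|\le4\ell r<\kappa R$. Thus $f(\cdot,u)=a$ has a unique root $T_f(u)$ in the box. Since $|f(T(u),u)-a|\le\rho$, we have $|T_f-T|\le\rho/\kappa$. On this graph, $d\mathcal H^{d-1}/\|\nabla f\|=du/\partial_tf$, and therefore
$$\mu_a^{f,q}(\varphi)=\sum_m\int_U\frac{\varphi\chi_mq}{\partial_tf}(T_f(u),u)\,du.$$

The integrand is $s$-Hölder on the box, so replacing $T_f$ by $T$ costs $O(\rho^s)$. At $(T(u),u)$,
$$\frac q{\partial_tf}=\frac q\gamma-\frac{q\,\partial_t(f-g)}{\gamma^2}+O(\eta^2)=F_q-G_f+O(\eta^2+\eta\tau).$$
Finally, $\eta^2\le\rho^s$ because $2(\alpha-1)/\alpha\ge\min\{1,\alpha-1\}$. This proves (4).

The graph formula bounds the total mass above. The level set is nonempty, so some chart is active, and its graph alone has mass at least $|U|/L^2$. ∎

The mass bounds and Kantorovich duality give the following consequence. For any finite measure $\mu'$,
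$$\sup_{\varphi\in\Phi}|\mu'(\varphi)-\mu_a^{f,p}(\varphi)|\le e\le c\quad\Longrightarrow\quad W_1\big(\mu'/\mu'(1),P_a^{f,p}\big)\le Ce.\tag{5}$$

**Proof of Proposition 1.** Taking $g=f$ and $q=\tilde p=p$ in Lemma 1 gives $|\mu_a^{f,p}(\varphi)-\mu_b^{f,p}(\varphi)|\le C|a-b|^s$ for $b\in I$. Let $\phi_\nu$ be the $\mathsf N(0,\nu^2)$ density. By the coarea formula and the first-moment bound,
$$\int\varphi\,p\,\phi_\nu(f-a)=\int_I\phi_\nu(b-a)\mu_b^{f,p}(\varphi)\,db+O(\nu^{-1}e^{-c_a/\nu^2})=\mu_a^{f,p}(\varphi)+O_a(\nu^s).$$
Now apply (5). ∎

## C Omitted Proofs in Section 4

### C.1 Proof of Theorem 1

#### C.1.1 A Base Instance with a Flat Patch

Choose a smooth function $\zeta$ on the unit sphere, with values in $[1/2,1]$, that equals the first coordinate near $e_1$. Let $\Gamma(z)=\|z\|\zeta(z/\|z\|)$. Choose a smooth nondecreasing $\Theta$ that is constant on $(-\infty,1/16]$ and on $[1/2,\infty)$, with $\Theta(v)=v-1/4$ on $[1/8,3/8]$. Define
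$$f_0=a+\lambda\,\Theta\circ\Gamma,\qquad\lambda=8(|I|+1).$$

If $\operatorname{dist}(f_0(z),I)<1$, then $1/8<\Gamma(z)<3/8$. In that case $\|z\|\le3/4$, and the radial derivative of $f_0$ is at least $\lambda/2$. The range of $f_0$ contains the 1-neighborhood of $I$. So for $L\ge L_0$, every perturbation of $f_0$ with $C^\alpha$ norm at most $1/2$ stays in $\mathcal F$.

Let $p_0$ be a smooth compactly supported density equal to a constant $\bar p>0$ on $B_3$. Small mean-zero $C^\beta$ perturbations supported in $B_1$ stay in $\mathcal P$.

Shifting and rescaling rewards changes only constants, so take $a=0$ and $\lambda=1$. In coordinates $(t,u)$ centered at $e_1/4$, we have $f_0=t$ on a small cube $\mathcal C=[-r,r]\times U\subset\{z_1>0\}$. Here $U=[-r,r]^{d-1}$ and $r$ is a new small constant.

All perturbations below are supported in $\mathcal C$ and have Hölder norm $O(\iota)$, for a small constant $\iota$. Hence $\partial_tf\ge1/2$ on $\mathcal C$, and the zero set there is a graph $t=T(u)$. Define its weight by
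$$w(u)=\frac{p}{\bar p\,\partial_tf}(T(u),u).$$
The total mass is $Z=Z_0+\bar p\int_U(w-1)$, where $Z_0$ is the mass of the base instance.

The 1-Lipschitz function $(-z_1)_+$ vanishes on $\mathcal C$. Its unnormalized integral is therefore the same positive constant in every instance. Consequently, any two instances satisfy
$$W_1(P_0^{f,p},P_0^{f',p'})\ge c\Big|\frac1Z-\frac1{Z'}\Big|\ge c\Big|\int_U(w-w')\Big|.\tag{6}$$

Fix an even smooth $\psi:\mathbb R\to[0,1]$ supported in $(-1,1)$ and equal to one on $[-\theta,\theta]$, where $\theta^{d-1}=7/8$. Write $\psi^{\otimes}$ for its $d$-fold tensor product, and put $\Psi(t,u)=\psi^\otimes((t,u)/r)$.

When $r/\epsilon$ is an integer, tile $U$ by $M=(r/\epsilon)^{d-1}$ cells with centers $u_k$. Put $\psi_k(t,u)=\psi^\otimes((t,u-u_k)/\epsilon)$. These functions have disjoint supports, and
$$\Big\|\sum_k\omega_k\psi_k\Big\|_{C^\alpha}\le C\epsilon^{-\alpha}\max_k|\omega_k|.$$
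Call $\{u:\psi_k(0,u)=1\}$ the *plateau* of cell $k$.

#### C.1.2 Crests Versus Troughs

Let $s_0=\min\{\alpha-1,\beta\}$, and set
$$N=\lceil\log_2n_2\rceil+2,\qquad\epsilon\asymp(N/n_2)^{1/(2\alpha+d)},\qquad\delta=\iota\epsilon^\alpha/N.$$
The ripple is
$$S(t,u)=\frac\iota\pi\,\delta^{1+s_0}\sin(\pi t/\delta)\,\Psi(t,u),\qquad\|S\|_{C^{1+s_0}}\le C\iota.$$
For $\omega\in\{0,\dots,N\}^M$, define
$$(f_\omega,p)=\begin{cases}\big(f_0+S-\delta\sum_k\omega_k\psi_k,\ \ p_0\big),&\alpha-1\le\beta,\\[2pt] \big(f_0-\delta\sum_k\omega_k\psi_k,\ \ p_0(1-\partial_tS)\big),&\beta<\alpha-1.\end{cases}$$
These instances are admissible because $N\delta=\iota\epsilon^\alpha$ and $\int\partial_tS=0$. The density does not depend on $\omega$.

Under the first prior, the $\omega_k$ are independent $\operatorname{Binomial}(N,1/2)$ variables, each conditioned to be even. Under the second prior, each is conditioned to be odd.

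**Separation.** We have $f_\omega(0,u)\le0\le f_\omega(N\delta,u)$, so $0\le T(u)\le N\delta\le\theta\epsilon$. In this range, $\Psi$ and the $\psi_k$ do not depend on $t$. In both cases, therefore,
$$w(u)=1-\iota\delta^{s_0}\cos\big(\pi T(u)/\delta\big)\Psi(0,u)+O(\delta^{2s_0}).$$

At least three quarters of $U$ lies both in $\{\Psi(0,\cdot)=1\}$ and in some plateau. At such a point of cell $k$, the root is exactly $T(u)=\delta\omega_k$, and the cosine equals $(-1)^{\omega_k}$. Elsewhere, the cosine times $\Psi$ has absolute value at most one.

Thus $\int_U(w-1)\le-c\delta^{s_0}$ under the even prior, and $\int_U(w-1)\ge c\delta^{s_0}$ under the odd prior. By (6), the targets are $c\delta^{s_0}$-separated.

**Indistinguishability.** All covariates have the same law under both priors, so condition on them. By Bernstein's inequality, with probability at least $3/4$, every $\operatorname{supp}\psi_k$ contains at most $Cn_2\epsilon^d$ labeled points.

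The labels in different supports are conditionally independent, and the remaining labels carry no information about $\omega$. In support $k$, a sufficient statistic has law $\mathsf N(\vartheta_k\omega_k,1)$, where
$$\vartheta_k^2=\frac{\delta^2}{\sigma^2}\sum_i\psi_k(z_i)^2\le Cn_2\epsilon^d\delta^2\le\frac{C\iota^2}N\le\frac1N.$$
With $\phi$ the standard normal density, the two mixture densities of this statistic differ by
$$2^{1-N}\sum_{j=0}^N(-1)^j\binom Nj\phi(x-j\vartheta_k)=2^{1-N}\int_{[0,\vartheta_k]^N}\phi^{(N)}\Big(x-\sum_iv_i\Big)\,dv.$$
Cauchy–Schwarz and the norm of the $N$-th Hermite polynomial give $\|\phi^{(N)}\|_1\le\sqrt{N!}\le N^{N/2}$. The total variation in one cell is therefore at most $2^{-N}(N\vartheta_k^2)^{N/2}\le2^{-N}$.

Since $M\le n_2$, the full total variation is at most $1/4+M2^{-N}\le1/2$. Le Cam's method gives risk at least $c\delta^{s_0}$. If $s_0\le1$, then $s_0=s$ and
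$$\delta^{s_0}\ge c\,n_2^{-\alpha s/(2\alpha+d)}/\log n_2.$$

#### C.1.3 Location of the Level Set

This construction covers $s=1$. Take $p=p_0$, $\epsilon\asymp n_2^{-1/(2\alpha+d)}$, and
$$f_\omega=f_0-\iota\epsilon^\alpha\sum_k\omega_k\psi_k,\qquad\omega\in\{0,1\}^M.$$
The KL divergence from the base instance is at most $Cn_2\iota^2\epsilon^{2\alpha+d}M\le C\iota^2M$.

The $C$-Lipschitz function $|f_\omega|$ vanishes on the zero set of $f_\omega$. On the zero set of $f_{\omega'}$, it equals $\iota\epsilon^\alpha$ above every plateau where $\omega_k\ne\omega'_k$, and the weight there is one. Indices differing in $M/8$ places thus give $c\epsilon^\alpha$-separated targets. Fano's method yields the lower bound $c\,n_2^{-\alpha/(2\alpha+d)}$.

#### C.1.4 Thin Slabs

For $h\le\theta r$ and $e>0$, put $E_{e,h}=\iota h^e\,t\,\psi(t/h)\Psi$. Its $C^{1+e}$ norm is $O(\iota)$.

The instance $(f_0+E_{\alpha-1,h},p_0)$ has the same zero set as the base instance, with weight $w=(1+\iota h^{\alpha-1}\Psi(0,u))^{-1}$. By (6),
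$$W_1\big(P_0^{f_0+E_{\alpha-1,h},\,p_0},P_0^{f_0,p_0}\big)\ge ch^{\alpha-1}.\tag{7}$$
Its KL divergence from the base instance is at most $C\iota^2n_2h^{2\alpha+1}$. With $h=n_2^{-1/(2\alpha+1)}$, Pinsker's inequality and Le Cam's method give $c\,n_2^{-(\alpha-1)/(2\alpha+1)}$.

Similarly, $(f_0,p_0(1+\partial_tE_{\beta,h}))$ has weight $1+\iota h^\beta\Psi(0,u)$ and KL divergence at most $C\iota^2(n_1+n_2)h^{2\beta+1}$. Taking $h=n_1^{-1/(2\beta+1)}$ gives $c\,n_1^{-\beta/(2\beta+1)}$.

#### C.1.5 Density Along the Level Set

Take $f=f_0$ and $\epsilon\asymp n_1^{-1/(2\beta+d)}$. Put $\zeta_k=\epsilon^{-1}(u-u_k)_1\psi_k$ and
$$p_\omega=p_0\Big(1+\iota\epsilon^\beta\sum_k\omega_k\zeta_k\Big),\qquad\omega\in\{0,1\}^M.$$
By oddness, each $p_\omega$ is a density and $Z=Z_0$. The KL divergence is at most $C\iota^2M$.

The function $\epsilon\sum_k(\omega_k-\omega'_k)\zeta_k$ is $C$-Lipschitz. Its expectations under the two targets differ by
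$$\frac{\iota\bar p}{Z_0}\,\epsilon^{\beta+1}\sum_k(\omega_k-\omega'_k)^2\int_U\zeta_k(0,u)^2\,du.$$
This is at least $c\epsilon^{\beta+1}$ when $M/8$ indices differ. Fano's method gives $c\,n_1^{-(\beta+1)/(2\beta+d)}$.

The maximum of the five lower bounds proves Theorem 1. Each construction for an $n_2$-term uses a single density, so revealing $p$ does not affect those bounds. ∎

### C.2 Proof of Theorem 2

#### C.2.1 Pilot Estimates

The following rates are classical; see [20] for regression.

**Lemma 2.** There are estimators $g\in\mathcal F$ and $\tilde p\in\mathcal P$ such that $\|g-f\|_{B_2}\le C\rho$ and $\|\tilde p-p\|_{B_2}\le C\tau$, with probability at least $1-C/n_2$.

*Proof.* On each grid cube of side $\epsilon_2$ meeting $B_2$, fit a polynomial of degree $\lceil\alpha\rceil-1$ by least squares. The density is bounded above and below on these cubes. By Bernstein's inequality, all Gram matrices of the rescaled monomials have eigenvalues of order $n_2\epsilon_2^d$ with the required probability.

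The Taylor remainder then contributes $O(\epsilon_2^\alpha)$ to each coefficient. A Gaussian union bound controls the noise contribution by $O(\sqrt{\log n_2/(n_2\epsilon_2^d)})=O(\rho)$.

For $p$, use the product kernel built from $K_0$, with bandwidth $\epsilon_1$. Its bias is $O(\tau)$. Bernstein's inequality on a polynomially fine grid, together with smoothness of the kernel, bounds its fluctuation by $O(\sqrt{\log n_1/(n_1\epsilon_1^d)})=O(\tau)$.

Finally, replace each estimate by a nearly closest member of its class in $\|\cdot\|_{B_2}$. ∎

#### C.2.2 The Truth Passes the Tests

Condition on the first halves of the data, and suppose the event of Lemma 2 holds.

**Lemma 3.** For large $C_1$, with probability at least $1-C/n_2$, the pair $(f,p)$ satisfies every selection constraint with half its tolerance.

*Proof.* The supremum-norm constraints follow from Lemma 2.

Fix a labeled test, and write $h=h_{2,j}$ and $\Delta=f-g$. Then
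$$\mathbb E\hat G_Q=\operatorname{av}_Q\Big[\gamma(u)^{-2}\int h^{-2}K_1(v/h)\,(p\Delta)(T(u)+v,u)\,dv\Big].$$
We compare this with $\operatorname{av}_QG_f$ in three steps.

- Replacing $p(T+v,u)$ by $p(T,u)$ costs $O(\rho h^{(\beta\wedge1)-1})$. This is $O(\rho^s)$ because $h\ge\rho$.
- By Taylor's theorem and the moments of $K_1$, the remaining integral of $\Delta$ equals $\partial_t\Delta(T,u)+O(h^{\alpha-1})$.
- Replacing $p(T,u)$ by $\tilde p(T,u)$ costs $O(\eta\tau)$, by the gradient bound of Lemma 1.

Hence the bias is $O(h^{\alpha-1}+\rho^s+\eta\tau)$.

The summands of $\hat G_Q$ satisfy Bernstein's condition with $B=C2^{j(d-1)}h^{-2}$ and $\pi_0=2^{-j(d-1)}h$. Also, $2^{j(d-1)}\log n_2/n_2\le h^{2\alpha+1}\le h$. With probability at least $1-n_2^{-3}$, therefore,
$$|\hat G_Q-\mathbb E\hat G_Q|\le C\sqrt{\frac{2^{j(d-1)}\log n_2}{n_2h^3}}\le Ch^{\alpha-1}.$$

For an unlabeled test, put $h=h_{1,j}$. The moments of $K_0$ give bias $O(h^\beta)$. Bernstein's inequality with $B=C2^{j(d-1)}/h$ and $\pi_0=2^{-j(d-1)}h$ gives fluctuation $O(h^\beta)$, with probability at least $1-n_1^{-3}$.

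There are $O(n_2^2)$ labeled tests and $O(n_1^2)$ unlabeled tests. A union bound finishes the proof. ∎

The slack in Lemma 3 allows selection from fixed countable subsets of $\mathcal F$ and $\mathcal P$ that are dense for uniform convergence on $B_2$ (including gradients, for $\mathcal F$). This makes the algorithm measurable.

#### C.2.3 From the Tests to Wasserstein Error

Let $\varphi_*$ be bounded by $C$ and $C$-Lipschitz on $U$. For any bounded function $H$ and any $J\ge0$,
$$\Big|\int_U\varphi_*H\Big|\le C\sum_{j=0}^J2^{-j}\max_{Q\in\mathcal Q_j}|\operatorname{av}_QH|+C2^{-J}\|H\|_\infty.\tag{8}$$
To see this, let $\varphi_j$ be the piecewise average of $\varphi_*$ on $\mathcal Q_j$. Each $\varphi_j-\varphi_{j-1}$ is constant on those cubes and is $O(2^{-j})$. The remainder $\varphi_*-\varphi_J$ is $O(2^{-J})$. Telescoping proves (8).

Work on the events of Lemmas 2 and 3. Fix $a\in I$, its nearest net point $b$, and $q\in\{p,\hat p\}$. Both $(\hat f,q)$ and $(f,p)$ satisfy the selection constraints, because no constraint involves both components. Apply (4) to each pair and subtract.

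In each chart, use (8) with $\varphi_*(u)=(\varphi\chi_m)(T(u),u)$. For $H=F_q-F_p$, take $J=J_1$ and note that $\|H\|_\infty\le C\tau$. For $H=G_{\hat f}-G_f$, take $J=J_2$ and note that $\|H\|_\infty\le C\eta$. The tests (3) bound all the cube averages. Uniformly over $\varphi\in\Phi$, we obtain
$$|\mu_a^{\hat f,q}(\varphi)-\mu_a^{f,p}(\varphi)|\le C\Big(\sum_{j\le J_1}2^{-j}h_{1,j}^\beta+\sum_{j\le J_2}2^{-j}h_{2,j}^{\alpha-1}+\epsilon_1\tau+\epsilon_2\eta+\rho^s+\eta\tau\Big).$$

The floor $\rho$ in $h_{2,j}$ contributes at most $C\rho^{\alpha-1}\le C\rho^s$. Apart from that floor, both sums are geometric, so each is at most its number of terms times its larger endpoint. This gives
$$\sum_{j\le J_1}2^{-j}h_{1,j}^\beta\le C\log n_1\Big[\Big(\frac{\log n_1}{n_1}\Big)^{\frac\beta{2\beta+1}}+\epsilon_1^{\beta+1}\Big],$$
$$\sum_{j\le J_2}2^{-j}h_{2,j}^{\alpha-1}\le C\log n_2\Big[\Big(\frac{\log n_2}{n_2}\Big)^{\frac{\alpha-1}{2\alpha+1}}+\rho^s\Big].$$

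Next, $\epsilon_1\tau=\epsilon_1^{\beta+1}$ and $\epsilon_2\eta=\rho\le\rho^s$. Young's inequality handles the mixed term:
$$\eta\tau\le\eta^{\beta+1}+\epsilon_1^{\beta+1}\le\rho^s+\epsilon_1^{\beta+1},$$
where we used $(\alpha-1)(\beta+1)\ge(\alpha-1)s+s=\alpha s$.

All four exponents in $\mathcal R_{\rm lab}$ and $\mathcal R_{\rm unl}$ are at most $1/2$, so the logarithmic powers are at most $3/2$. Applying (5) proves the high-probability bound. The expectation bound follows because $W_1\le2$ on $B_1$ and $1/n_2\le\mathcal R_{\rm lab}(n_2)$. ∎

## D Omitted Proof in Section 5

**Proof of Theorem 3.** Use the base instance and normalization of §C.1.1, with $p=p_0$. In this proof, $\|\cdot\|$ is the $L^2(p_0)$ norm, $h=n_2^{-1/(2\alpha+d)}$ and $\varrho=h^\alpha$.

For a large constant $\Lambda\ge3$, let $\mathcal G_{n_2}$ be a maximal $\Lambda\varrho$-separated subset of $\mathcal F$ containing $f_0$. The entropy bound gives $\log|\mathcal G_{n_2}|\le C\varrho^{-d/\alpha}=Cn_2\varrho^2$, with $C$ independent of $\Lambda$.

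**Regression error.** Suppose $g,g'\in\mathcal G_{n_2}$ satisfy $\|g-f\|\ge2\|g'-f\|$. The loss difference
$$(y-g)^2-(y-g')^2=(g-g')(g+g'-2f-2\xi)$$
has mean at least $\frac34\|g-f\|^2$. It satisfies Bernstein's condition with $B=C$ and $\pi_0=\|g-f\|^2$. Hence
$$\mathbb P(g\text{ has empirical loss at most that of }g')\le2e^{-cn_2\|g-f\|^2}.\tag{9}$$
By maximality, some $g'$ is within $\Lambda\varrho$ of $f$. For large $\Lambda$, a union bound in (9) gives $\|\hat f-f\|\le2\Lambda\varrho$ with probability at least $1-e^{-n_2\varrho^2}$. This proves (i).

**Generation error.** Let the true reward be $f=f_0+E_{\alpha-1,h}$. Then $\|f-f_0\|\le\varrho$, while every other member of $\mathcal G_{n_2}$ is at distance at least $(\Lambda-1)\varrho$ from $f$. By (9), $\hat f=f_0$ with probability at least $1-e^{-n_2\varrho^2}$.

Fix any $v$, and put $\Pi=\Pi_v^{f_0}$ and $e=\mathbb E_\Pi|f_0|$. Since $f$ and $f_0$ have the same zero set and $f_0$ is Lipschitz,
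$$e\le C\,W_1(\Pi,P_0^{f,p_0}).$$

For $|b|<1/8$, the conditional law under $\Pi$ given $f_0=b$ is $P_b^{f_0,p_0}$. Because $\Gamma$ is homogeneous and $p_0$ is constant on $B_3$, this law is the dilation of $P_0^{f_0,p_0}$ by $1+4b$. It is thus within $4|b|$ of $P_0^{f_0,p_0}$. For $|b|\ge1/8$, compact support bounds the corresponding distance by $C|b|$. Averaging over $b$ gives
$$W_1(\Pi,P_0^{f_0,p_0})\le Ce.$$

Combining these two bounds with (7) and the triangle inequality,
$$ch^{\alpha-1}\le W_1(P_0^{f_0,p_0},P_0^{f,p_0})\le C\,W_1(\Pi,P_0^{f,p_0}).$$
The constants do not depend on $v$, which proves (ii). ∎
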